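# The Price of Perfect Subset Privacy in Polynomial Computation with Short Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user stores $n$ uniformly distributed symbols with an untrusted service provider and retains a short key. Later, the user wishes to evaluate on them, without error, a polynomial of fixed degree $d\ge2$. Deng, Ramkumar and Raviv showed how to do so while revealing nothing about any $r$ of the symbols, with a download of $\Theta((r\log n)^d)$ bits in the binary case. This paper asks how much of that cost is due to the leakage being exactly zero. We let the provider choose the $r$ symbols after seeing its share, and allow a small fixed leakage on them. For $2\le r\le n^{1/(2d)}$ and keys of at most $\sqrt n$ symbols, we determine the optimal download up to a constant factor over every finite field, with and without leakage. In the binary case, perfect privacy costs $\Theta((r\log n)^{d-1})$. Any small fixed leakage lowers this to $\Theta(r^{d-1}\log n)$ when $r\ge2\log_2\log_2n$, and to $\Theta(r\log n)$ when $r\le\log_2\log_2n$. The scheme draws its mask from a union of affine subspaces. The converse covers nonlinear encoders, data-dependent keys and key-dependent queries, and rests on a Freiman-type bound for the dimension of punctured Reed-Muller codes.

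**Index Terms:** Subset privacy, coded computing, download cost, Reed-Muller codes, Hilbert functions.

## I. Introduction

An owner of data who rents storage would like to compute on that data without retrieving it, and without disclosing it. Coded computing usually treats this problem by limiting the number of workers that may collude [3]. Deng, Ramkumar and Raviv [1] observed that all workers often belong to one company, and proposed to protect the user against the entire provider. Since a short key cannot hide everything, they adopted *perfect subset privacy* [2], under which every set of $r$ data symbols is independent of what the provider holds.

The scheme of [1] masks the data with a random word of an $m$-dimensional linear code of dual distance greater than $r$. Its download is $\lambda(q,d,m)$, the dimension of the Reed-Muller code $RM_q(d,m)$. Over a small field the dual distance forces $m$ to be of order $r\log(n/r)$, and this logarithm is then raised to the power $d$. Tarnopolsky et al. [4] extended the scheme to non-uniform data, with the same linear mask and the same expression for the download. Neither work bounds the download from below.

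We ask what the word "perfect" costs in this model. *If the provider may learn a hundredth of a symbol about the $r$ positions of its choice, how far can the download be reduced?* For a linear mask the answer is not at all. Its leakage is a rank deficiency, hence an integer, and so any leakage below one symbol is zero.

We show that nonlinear masks behave differently. A mask drawn from a union of low-dimensional affine subspaces, or *flats*, has small leakage, and its download contains the factor $\log n$ only once, whatever the degree. We then prove that this download is optimal up to a constant factor among schemes with short keys, and that perfect privacy requires the power $d-1$ of the logarithm.

The converse has two parts. First, the download of any such scheme is at least the dimension of $RM_q(d-1,n)$ punctured to most of the data values that the provider considers possible. Second, we bound this dimension for sets that have both many points and no concentration on a small flat. The bound in terms of cardinality alone is known exactly [7], [8], but it misses the factor $\log n$.

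Section II gives the model and the main theorem, and Section III presents the scheme. Section IV proves the bound on punctured Reed-Muller codes, and Section V derives the converse. The Appendix obtains vanishing leakage over larger fields.

## II. Problem statement

Logarithms and entropies are to the base $q$ unless another base is shown. The affine hull of a set or tuple is denoted by $\operatorname{aff}(\cdot)$, and the empty set counts as a flat.

### A. The computation model

The data $X$ is uniform on $\mathbb F_q^n$. In the *storage phase*, an arbitrary randomized encoder maps $X$ to an upload $\tilde X$, taking values in a finite set, and to a key $K\in\mathbb F_q^m$. The user keeps only $K$.

In the *computation phase*, the user is given a polynomial $f$ of total degree at most $d$. The user sends $f$ and a query $Q$, drawn from a distribution that depends only on $(f,K)$. The provider returns an answer $\mathcal A(f,Q,\tilde X)\in\mathbb F_q^D$. A decoding function of $(f,K,Q,\mathcal A)$ must output $f(X)$ with probability one. The *view* of the provider is $V=(\tilde X,Q)$.

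The model of [1] is the case in which $K$ is independent of $X$ and $Q$ is constant. Our schemes stay within that case, whereas the converse applies to the general model.

### B. Almost-perfect subset privacy

**Definition 1.** The *leakage* of a view $v$ is
$$\ell(v)=\max_{\mathcal R\in\binom{[n]}r}\big(r-H(X_{\mathcal R}\mid V=v)\big).$$
A scheme is *$(r,\ell)$-private* if $\mathbb E[\ell(V)]\le\ell$ for every $f$.

The case $\ell=0$ is perfect subset privacy. Moving the maximum outside the expectation gives the condition $I(X_{\mathcal R};V)\le\ell$ of [4]. That condition allows a scheme to expose a small random fraction of the symbols completely, which Definition 1 rules out for $\ell<1$. The two coincide when the view is the data plus an independent mask, as in [1].

### C. Our contributions

Let $D^*(\ell)$ be the least download of an $(r,\ell)$-private scheme with $m\le\sqrt n$, and put
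$$a=r+\frac{r\log(n/r)}{\max\{1,\ell\}},\qquad \tau=\max\{1,\ r-\log a\}.$$
Note that $\tau\le r\le a$.

**Theorem 1.** Fix $d\ge2$ and $0<\epsilon\le1$. Let $q$ be any prime power, let $n$ be sufficiently large in terms of $d$ and $\epsilon$, and let $2\le r\le n^{1/(2d)}$.

1. If $\ell=0$, then $D^*(\ell)=\Theta_d(a^{d-1})$.
2. If $\epsilon\le\ell\le r/48$, then
$$\Omega_d\big(a\max\{1,\ r-\log a-32\ell\}^{d-2}\big)\ \le\ D^*(\ell)\ \le\ O_{d,\epsilon}\big(a\tau^{d-2}\big).$$
In particular, $D^*(\ell)=\Theta_{d,\epsilon}(a\tau^{d-2})$ if in addition $\ell\le1$ or $r\ge4\log a$.
3. If $(\lceil\log(n/r)\rceil+2)/q\le\ell\le1/24$, then $D^*(\ell)=\Theta_d(ar^{d-2})$.

Table I specializes the theorem to the binary field. For $r\ge2\log_2\log_2n$, perfect privacy is more expensive than a small fixed leakage by a factor $\Theta(\log^{d-2}n)$.

| Setting | Download |
|---|---|
| Scheme of [1], zero leakage | $\Theta((r\log n)^d)$ |
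| Optimum, zero leakage | $\Theta((r\log n)^{d-1})$ |
| Optimum, leakage $\epsilon$, $r\ge2\log_2\log_2n$ | $\Theta(r^{d-1}\log n)$ |
| Optimum, leakage $\epsilon$, $r\le\log_2\log_2n$ | $\Theta(r\log n)$ |

*Table I. Download for $q=2$ and fixed $0<\epsilon\le1/24$, in the range of Theorem 1.*

## III. Lowering the download with unions of flats

### A. The scheme

Fix public affine maps $\psi_1,\dots,\psi_J:\mathbb F_q^t\to\mathbb F_q^n$.

1. The user draws a uniform key $(i,\mathbf k)\in[J]\times\mathbb F_q^t$ and uploads $\tilde{\mathbf x}=\mathbf x+\psi_i(\mathbf k)$.
2. Given $f$, the provider forms
$$g_j(\mathbf u)=f(\tilde{\mathbf x}-\psi_j(\mathbf u))-f(-\psi_j(\mathbf u)),\qquad j\in[J].$$
The terms of degree $d$ in $\mathbf y$ cancel in $f(\tilde{\mathbf x}-\mathbf y)-f(-\mathbf y)$, so $\deg g_j\le d-1$.
3. The provider returns every $g_j$ on an information set of $RM_q(d-1,t)$.
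4. The user outputs $g_i(\mathbf k)+f(-\psi_i(\mathbf k))=f(\mathbf x)$.

Therefore
$$m=t+\lceil\log J\rceil,\qquad D=J\lambda(q,d-1,t)\le J(t+1)^{d-1}.\tag{1}$$
To tolerate stragglers, each $g_j$ can be evaluated on an information super-set, as in [1].

Let $E=\psi_i(\mathbf k)$ be the random mask. Since $X$ is uniform, $E$ is independent of $\tilde X$. Hence every view has leakage $\max_{\mathcal R}(r-H(E_{\mathcal R}))$.

### B. Bounding the leakage

We choose the maps at random, and need two lemmas. The second says that a random $t$-dimensional flat is as good a sample as $t+1$ independent points.

**Lemma 1.** Let $\rho\le t/2$, let $G$ be uniform in $\mathbb F_q^{t\times\rho}$, and let $\delta=\rho-\operatorname{rank}G$. Then $\mathbb E[q^{t\delta/2}]\le q^2$.

*Proof.* The number $\delta$ counts the columns that lie in the span of their predecessors. For column $j$, this event has conditional probability at most $q^{j-1-t}$. The expectation is thus at most $\prod_{j\le\rho}(1+q^{j-1-t/2})\le\exp(q^{\rho-t/2})\le q^2$. ∎

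**Lemma 2.** Let $\phi:\mathbb F_q^r\to(0,\infty)$ have average $1$, let $\psi:\mathbb F_q^t\to\mathbb F_q^r$ be a uniformly random affine map, and let $Y=q^{-t}\sum_{\mathbf k}\log\phi(\psi(\mathbf k))$. Then $\mathbb E[q^{(t+1)Y}]\le1$.

*Proof.* Let $U$ consist of $\mathbf 0$ and the $t$ unit vectors. Then $(t+1)Y$ is the average over $\mathbf k$ of $\sum_{\mathbf u\in U}\log\phi(\psi(\mathbf k+\mathbf u))$. By convexity,
$$q^{(t+1)Y}\le q^{-t}\sum_{\mathbf k}\prod_{\mathbf u\in U}\phi(\psi(\mathbf k+\mathbf u)).$$
For each $\mathbf k$, the points of $\mathbf k+U$ are affinely independent, so their images are independent and uniform. Each product therefore has expectation $1$. ∎

**Theorem 2.** Let $d\ge2$, $2\le r\le n$ and $0<\epsilon\le\min\{1,\ell\}$. There is a scheme in which every view has leakage at most $\ell$, with $m=O_\epsilon(r+\log a)$ and $D=O_{d,\epsilon}(a\tau^{d-2})$.

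*Proof.* Set
$$\gamma=(\epsilon/15)^2,\quad t=\lceil12\tau/\epsilon\rceil,\quad J=\Big\lceil\frac a{\gamma^2\tau}\Big\rceil,\quad\rho=\min\{r,\lfloor t/2\rfloor\},\quad\Lambda=\log\binom nr+2.$$
The bounds on $m$ and $D$ follow from (1). We will use the inequalities
$$q^{r-\rho}\le a/\tau\le\gamma^2J,\qquad Jt\ge27a/\epsilon\ge9\Lambda/\ell.\tag{2}$$
The first is clear if $\rho=r$. Otherwise $\rho\ge2\tau$, and it follows from $q^{r-\tau}\le a$ and $q^\tau\ge\tau$. The last holds because $\Lambda\le r\log(n/r)+3r$ and $\ell\ge\epsilon\max\{1,\ell\}$.

Choose the $\psi_j$ independently and uniformly, and fix $\mathcal R$. Write $\langle\cdot\rangle$ for the average over $\mathbb F_q^r$. Let $p_j$ be the density of $\psi_j(\mathbf k)_{\mathcal R}$, for uniform $\mathbf k$, with respect to the uniform distribution. With $\bar p=J^{-1}\sum_jp_j$, the quantity to be bounded is
$$\Delta=r-H(E_{\mathcal R})=\langle\bar p\log\bar p\rangle.$$

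We predict each flat from the earlier ones, in the manner of universal source coding [11]. Let
$$W_j=\gamma J+p_1+\dots+p_j,\qquad \phi_j=\frac{W_{j-1}}{\gamma J+j-1},\qquad Y_j=\langle p_j\log\phi_j\rangle.$$
The function $\phi_j$ is positive, has average $1$, and depends only on $\psi_1,\dots,\psi_{j-1}$. Since the logarithm is increasing, at each point we have
$$\sum_jp_j\log W_j\ \ge\ \int_0^{J\bar p}\log x\,dx=J\bar p\log(J\bar p/\mathrm e).$$
Averaging gives
$$J\Delta+J\log(J/\mathrm e)\le\sum_j\langle p_j\log W_j\rangle.\tag{3}$$

Let $\delta_j$ be the rank deficiency of the $t\times\rho$ matrix formed by the linear part of $\psi_j$ on the first $\rho$ positions of $\mathcal R$. By (2), $p_j\le q^{r-\rho+\delta_j}\le\gamma^2Jq^{\delta_j}$, and so $W_j\le W_{j-1}(1+\gamma)q^{\delta_j}$. Hence
$$\langle p_j\log W_j\rangle\le Y_j+\log(\gamma J+j-1)+\delta_j+\log(1+\gamma).$$
The inequality $\ln(1+x)\le\sqrt x$ gives $\log(1+\gamma)\le2\sqrt\gamma$, as well as
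$$\sum_j\log(\gamma J+j-1)\le J\log(J/\mathrm e)+J\int_0^1\log(1+\gamma/x)\,dx\le J\log(J/\mathrm e)+3J\sqrt\gamma.$$
Substituting in (3), we obtain
$$\Delta\le\frac1J\sum_jY_j+\frac1J\sum_j\delta_j+5\sqrt\gamma.\tag{4}$$

Applying Lemma 2 conditionally to each map gives $\mathbb E[q^{(t+1)\sum Y_j}]\le1$, and Lemma 1 gives $\mathbb E[q^{(t/2)\sum\delta_j}]\le q^{2J}$. By Markov's inequality, each of the bounds
$$\sum_jY_j\le\Lambda/t,\qquad\sum_j\delta_j\le(2\Lambda+4J)/t$$
fails with probability at most $q^{-\Lambda}$. Thus with probability at least $1-2q^{-2}\ge1/2$, both hold for every $\mathcal R$. In that event, (4) and (2) yield $\Delta\le3\Lambda/(Jt)+4/t+5\sqrt\gamma\le\ell$ for every $\mathcal R$. ∎

**Remark 1.** When $\tau=1$ the flats have bounded dimension. For fixed $q$, the scheme then amounts to trying every key of a small almost $r$-wise independent sample space, and such spaces are classical [5], [6]. For larger $r$ they have exponentially many points in $r$. Arranging the points in flats avoids paying for each of them.

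## IV. A Freiman-type bound for punctured Reed-Muller codes

For $A\subseteq\mathbb F_q^n$, let $h_A(u)$ be the dimension of the space of functions on $A$ given by polynomials of degree at most $u$. This is the affine Hilbert function of $A$, and also the dimension of $RM_q(u,n)$ punctured to $A$.

It is known that $|A|\ge q^s$ implies $h_A(u)\ge\lambda(q,u,s)$, with equality for an $s$-dimensional flat [7], [8]. The next theorem strengthens this order of magnitude for sets that are far from lying in a small flat. It is an analogue, for finite point sets, of Freiman's lemma on sumsets [9] and of the classical bounds attained by varieties of minimal degree [10].

**Theorem 3.** For each $u\ge1$ there is $c_u>0$ with the following property. Let $P$ be a distribution on $\mathbb F_q^n$ with support $A$, let $w$ be a positive integer, and let $s$ be real. Suppose that every point has probability at most $q^{-s}$, and that every flat of dimension less than $w$ has probability at most $7/8$. Then
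$$h_A(u)\ge c_u\,w\max\{1,\ s-\log w\}^{u-1}.$$

The proof cuts $A$ by hyperplanes. The difficulty is to keep the dimension of the sections large through many cuts, and for this we use the following notion.

**Definition 2.** A set $A$ *carries a $(z,\kappa,\sigma)$-system* if there are a distribution $\nu$ on $\mathbb F_q^n$ and a family $\mathcal F\subseteq A^z$ of affinely independent tuples such that
$$\nu^z(\mathcal F)\ge q^{-\kappa z}\quad\text{and}\quad\nu(\operatorname{aff}\bar{\mathbf x})\le q^{-\sigma}\ \text{ for all }\bar{\mathbf x}\in\mathcal F.$$

Here $\nu^z$ is the product distribution, and $\nu$ need not be supported on $A$. A system remains a system when $\kappa$ is increased.

### A. Finding a system

**Lemma 3.** Under the hypotheses of Theorem 3, $A$ carries a $(z,3,\sigma)$-system with $z=\lceil w/2\rceil$ and $\sigma=(s-\log z)/2$.

*Proof.* For a flat $Z$, the sets $\operatorname{aff}(Z\cup\{\mathbf x\})\setminus Z$ with $\mathbf x\notin Z$ partition the complement of $Z$. Call them the *classes over $Z$*. A class is *light* if its probability is at most $\theta=q^{-\sigma}/z$.

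*Case 1: for every flat $Z$ spanned by fewer than $z$ points, the light classes over $Z$ have total probability at least $1/8$.* Take $\nu=P$. Let $\mathcal F$ consist of the tuples in $A^z$ in which each entry lies in a light class over the hull of the earlier entries. These tuples are affinely independent, and $\nu^z(\mathcal F)\ge8^{-z}\ge q^{-3z}$. The hull of each is a union of $z$ light classes, so it has probability at most $z\theta=q^{-\sigma}$.

*Case 2: for some such $Z$, the light classes have total probability less than $1/8$.* Choose $\mathbf x_1,\dots,\mathbf x_z\in A$ successively, so that $\mathbf x_i$ lies neither in $\operatorname{aff}(Z\cup\{\mathbf x_1,\dots,\mathbf x_{i-1}\})$ nor in a light class over $Z$. This is possible because that flat has dimension at most $2z-3<w$, and hence probability at most $7/8$.

Let $C_i$ be the intersection of $A$ with the class of $\mathbf x_i$ over $Z$. These sets are disjoint, and $|C_i|>\theta q^s=q^\sigma$. Let $\nu$ pick a uniform index $i$ and then a uniform point of $C_i$. Let $\mathcal F$ consist of the tuples that contain one point from each $C_i$, in any order. Then $\nu^z(\mathcal F)=z!/z^z\ge q^{-3z}$.

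To check the remaining conditions, identify each point $\mathbf x$ with the vector $(1,\mathbf x)$, and let $\hat Z$ be the linear span of $Z$. The $\mathbf x_i$ are linearly independent modulo $\hat Z$, and every point of $C_i$ is a nonzero multiple of $\mathbf x_i$ modulo $\hat Z$. So any points $\mathbf y_i\in C_i$, $i\in[z]$, are affinely independent. If $\mathbf y\in C_i$ equals $\sum_jc_j\mathbf y_j$, reduction modulo $\hat Z$ shows that $c_j=0$ for $j\ne i$, and hence $\mathbf y=\mathbf y_i$. Thus the hull of the $\mathbf y_j$ meets each $C_i$ in one point, and its $\nu$-probability is at most $q^{-\sigma}$. ∎

### B. Splitting a system

**Lemma 4.** Suppose that $A$ carries a $(z,\kappa,\sigma)$-system with $\sigma\ge2\kappa+4$. Then there is an affine function $\varphi$ such that

- $A\cap\{\varphi=0\}$ carries a $(z,\kappa+5,\sigma)$-system, and
- $A\cap\{\varphi\ne0\}$ carries a $(\lceil z/8\rceil,8(\kappa+5),\sigma)$-system.

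*Proof.* Let $\pi$ be $\nu^z$ conditioned on $\mathcal F$. Let $p_0(\varphi)$ be the $\pi$-probability that $\varphi$ vanishes on all entries of a tuple, and let $p_1(\varphi)$ be the $\pi$-probability that it is nonzero on at least $z/8$ entries.

Draw $\bar{\mathbf x}$ from $\pi$, and then draw $\varphi$ uniformly among the affine functions that vanish on $\bar{\mathbf x}$. By affine independence, the law of $\varphi$ has density $q^zp_0(\varphi)$ with respect to the uniform law on all affine functions. Hence
$$\Pr[p_0(\varphi)<q^{-z}/16]\le1/16.\tag{5}$$

Now fix $\bar{\mathbf x}$. The tuples with at least $z/2$ entries in $\operatorname{aff}\bar{\mathbf x}$ have $\nu^z$-probability at most $2^zq^{-\sigma z/2}\le q^{-\kappa z}/2$, and so $\pi$-probability at most $1/2$. Any other tuple has $b>z/2$ entries outside $\operatorname{aff}\bar{\mathbf x}$, and $\varphi$ vanishes at each of them with probability $1/q\le1/2$. By Markov's inequality, with probability at least $1/3$ it is nonzero on more than $b/4$ of them.

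It follows that $\mathbb E[p_1(\varphi)]\ge1/6$, and so $\Pr[p_1(\varphi)\ge1/16]\ge1/6-1/16>1/16$. Together with (5), this gives a function $\varphi$ with $p_0(\varphi)\ge q^{-z}/16\ge q^{-5z}$ and $p_1(\varphi)\ge1/16$.

The tuples of $\mathcal F$ on which $\varphi$ vanishes form the first system. For the second, put $z'=\lceil z/8\rceil$. There is a set of $z'$ positions such that the tuples of $\mathcal F$ with $\varphi\ne0$ in all these positions have $\nu^z$-probability at least
$$2^{-z}q^{-\kappa z}/16\ge q^{-(\kappa+5)z}\ge q^{-8(\kappa+5)z'}.$$
Their restrictions to these positions have at least this $\nu^{z'}$-probability. Restriction preserves affine independence and can only shrink the hull. ∎

### C. The recursion

**Lemma 5.** If $A$ carries a $(z,\kappa,\sigma)$-system, where $\kappa$ is a positive integer and $\sigma\ge48^{u-1}\kappa$, then $h_A(u)\ge z(\kappa/8)^{u-1}$.

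*Proof.* For $u=1$ the claim holds because $A$ contains $z$ affinely independent points. For $u\ge2$ we use the standard inequality
$$h_A(u)\ge h_{A\cap\{\varphi=0\}}(u)+h_{A\cap\{\varphi\ne0\}}(u-1).\tag{6}$$
It holds because the kernel of restriction to $A\cap\{\varphi=0\}$ contains $\varphi g$ for every $g$ of degree at most $u-1$.

Apply Lemma 4 a total of $\kappa$ times, each time to the zero part of the previous split. Before each split the second parameter is at most $6\kappa-5$, so the condition of Lemma 4 holds. Each of the $\kappa$ nonzero parts carries a $(\lceil z/8\rceil,48\kappa,\sigma)$-system. By induction, each has Hilbert function at least $(z/8)(\kappa/8)^{u-2}$ in degree $u-1$. Summing these by (6) proves the claim. ∎

*Proof of Theorem 3.* Take $z$ and $\sigma$ from Lemma 3, so that $s-\log w\le2\sigma$, and let $\kappa=\lfloor\sigma/48^{u-1}\rfloor$. If $\kappa\ge3$, Lemmas 3 and 5 give
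$$h_A(u)\ge\frac w2\Big(\frac{\sigma}{16\cdot48^{u-1}}\Big)^{u-1}.$$
Otherwise $s-\log w<6\cdot48^{u-1}$. In that case it suffices to note that $h_A(u)\ge h_A(1)>w$, since the flat $\operatorname{aff}A$ has probability one. ∎

## V. Bounding the download of arbitrary schemes

### A. From download to Hilbert functions

The decoder knows $f$, and the key may store any short summary of the data. We handle both by comparing several keys that are consistent with one view, an idea familiar from lower bounds for private information retrieval with preprocessing [12].

**Lemma 6.** Consider a scheme with $(2m+3)(D+1)\le n-5$. There are a set $B\subseteq\mathbb F_q^n$ with $|B|\le q^n/64$ and a polynomial $f$ of degree at most $d$ with the following property. For every view $v$ that is possible on input $f$, the set
$$A_v=\{\mathbf x\notin B:\Pr[X=\mathbf x\mid V=v]>0\}$$
satisfies $h_{A_v}(d-1)\le D$.

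*Proof.* Let $T=D+1$ and $M=q^{(m+2)T}$. Call a tuple $\bar{\mathbf x}=(\mathbf x_1,\dots,\mathbf x_T)$ *free* if polynomials of degree at most $d-1$ take every value in $\mathbb F_q^T$ on it. Call it *feasible* for a tuple of keys $\bar{\mathbf k}$ if it is free and a single upload $y$ satisfies
$$\Pr[X=\mathbf x_i,\ \tilde X=y,\ K=\mathbf k_i]>0\quad\text{for all }i\in[T].$$

*Choice of $B$.* For each $\bar{\mathbf k}$, greedily list feasible tuples so that no entry of a tuple lies in the hull of an earlier tuple. If the list reaches length $M$, stop and call $\bar{\mathbf k}$ *rich*. Otherwise, every feasible tuple has an entry in the hull of a listed tuple. Let $B$ be the union of these hulls over all $\bar{\mathbf k}$ that are not rich. Then $|B|\le q^{mT}Mq^{T-1}\le q^{n-6}$.

*Choice of $f$.* Let $F$ be a uniformly random polynomial of degree at most $d$, and let $\bar{\mathbf x}$ precede $\bar{\mathbf x}'$ in one of the lists. For each $i$, take an affine function that vanishes on $\bar{\mathbf x}$ and equals $1$ at $\mathbf x_i'$. Multiply it by a polynomial of degree at most $d-1$ that equals $1$ at $\mathbf x'_i$ and $0$ at the other entries of $\bar{\mathbf x}'$. These products show that $F(\bar{\mathbf x}')$ is uniform on $\mathbb F_q^T$ even given $F(\bar{\mathbf x})$.

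So the $M$ value vectors of a rich list are uniform and pairwise independent. By Chebyshev's inequality, they miss a given vector with probability less than $q^T/M$. There are at most $q^{mT}$ rich lists and $q^T$ vectors. Hence some $f$ attains every vector of $\mathbb F_q^T$ on every rich list.

*The bound.* Suppose that $h_{A_v}(d-1)\ge T$ for a view $v=(y_0,Q_0)$. Then $A_v$ contains a free tuple $\bar{\mathbf x}$. Choose keys $\mathbf k_i$ with $\Pr[X=\mathbf x_i,K=\mathbf k_i,V=v]>0$. The tuple $\bar{\mathbf x}$ is feasible for $\bar{\mathbf k}$ and avoids $B$, so $\bar{\mathbf k}$ is rich.

Each $\mathbf k_i$ produces the query $Q_0$ with positive probability, regardless of the data and the upload. Therefore, for any tuple $\bar{\mathbf x}'$ that is feasible for $\bar{\mathbf k}$ with upload $y$, the decoder must output $f(\mathbf x_i')$ on input $(f,\mathbf k_i,Q_0,\mathcal A(f,Q_0,y))$. Thus the answer determines the whole vector $f(\bar{\mathbf x}')$. This vector takes $q^T$ values, while the answer takes at most $q^{T-1}$, a contradiction. ∎

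### B. Privacy excludes small flats

If $\mathcal E\subseteq\mathbb F_q^r$ has size at most $q^{r-b}$ and $p=\Pr[X_{\mathcal R}\in\mathcal E]$, then conditioning on membership in $\mathcal E$ gives
$$r-H(X_{\mathcal R})\ge pb-H(p,1-p).\tag{7}$$

**Lemma 7.** Let $2\le r\le n$ and $0\le\ell\le r/48$. Let $P$ be a distribution on $\mathbb F_q^n$ under which $H(X_{\mathcal R})\ge r-2\ell$ for all $\mathcal R\in\binom{[n]}r$. Then every flat $Z$ with $P(Z)\ge3/4$ has dimension at least $a/54$.

*Proof.* Let $b$ be the codimension of the projection $Z_{\mathcal R}$ in $\mathbb F_q^r$. We claim that $b\le12\ell$. For $p\ge3/4$ we have $H(p,1-p)\le0.82/\log_2q$. If $q^b\ge3$, this is at most $0.52b$, and (7) gives $2\ell\ge b/6$. If $q^b=2$, then $Z_{\mathcal R}$ and its complement both have size $2^{r-1}$, so $2\ell\ge1-0.82>1/6$. This proves the claim.

Let $j=\lfloor12\ell\rfloor\le r/4$, let $w=\dim Z$, and let $G\in\mathbb F_q^{w\times n}$ generate the direction of $Z$. Every $r$ columns of $G$ have rank at least $r-j$, and in particular $w\ge3r/4$.

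Since $r\ge\max\{2,4j\}$, we have $r\ge2j+2$. Put
$$g=\Big\lfloor\frac r{2j+2}\Big\rfloor\ge\frac r{4j+4},\qquad n'=\Big\lfloor\frac n{j+1}\Big\rfloor\ge\frac n{2j+2},$$
and take $j+1$ disjoint blocks of $n'$ columns. If $\binom{n'}g>q^w$, then each block contains two distinct $g$-sets of columns with the same sum. This gives $j+1$ linear dependencies with disjoint supports among at most $r$ columns, which is impossible.

Hence $q^w\ge\binom{n'}g\ge(n/r)^g$. As $4j+4\le52\max\{1,\ell\}$, we conclude that $a\le4w/3+52w\le54w$. ∎

### C. The converse

**Theorem 4.** Let $d\ge2$, $2\le r\le n$ and $0\le\ell\le r/48$. Every $(r,\ell)$-private scheme with $(2m+3)(D+1)\le n-5$ satisfies
$$D=\Omega_d\big(a\max\{1,\ r-\log a-32\ell\}^{d-2}\big).$$
If $\ell=0$, then $D=\Omega_d(a^{d-1})$.

*Proof.* Take $B$ and $f$ from Lemma 6. By Markov's inequality, the views with $\ell(v)>2\ell$ have probability at most $1/2$, and those with $\Pr[X\in B\mid V=v]>1/16$ have probability at most $1/4$. Fix a view $v$ of neither kind, and let $P$ be the law of $X$ given $v$.

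Fix any $\mathcal R$, put $b=32\ell+16$, and let $\mathcal E$ be the set of values of $X_{\mathcal R}$ whose $P$-probability exceeds $q^{b-r}$. By (7), $P(X_{\mathcal R}\in\mathcal E)\le(2\ell+1)/b=1/16$. So the set $A=\{\mathbf x\in A_v:\mathbf x_{\mathcal R}\notin\mathcal E\}$ has $P(A)\ge7/8$.

Let $P'$ be $P$ conditioned on $A$. Every point has $P'$-probability at most $q^{-s}$, where $s=r-32\ell-17$. A flat of $P'$-probability greater than $7/8$ has $P$-probability greater than $3/4$, so by Lemma 7 its dimension is at least $w=\lceil a/54\rceil$. Since $w\le a$, Lemma 6 and Theorem 3 give
$$D\ge h_A(d-1)\ge c_{d-1}\,\frac a{54}\max\{1,\ s-\log a\}^{d-2}.\tag{8}$$
The first claim follows, because $\max\{1,x-17\}\ge\max\{1,x\}/18$ for all real $x$.

For $\ell=0$ we improve $s$ by the usual proof of Rao's bound [13]. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. The functions $\chi(\sum_{i\in U}x_i)$ with $|U|=\lfloor r/2\rfloor$ are orthonormal under $P$. Bessel's inequality, applied to the indicator of a point of probability $p$, gives $\binom n{\lfloor r/2\rfloor}p^2\le p$. Also $p\le q^{-r}$. Hence (8) holds with
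$$s=\max\Big\{r,\ \frac r3\log\frac nr\Big\}-1\ \ge\ \frac a4-1,$$
and for this value $\max\{1,s-\log a\}=\Omega(a)$. ∎

*Proof of Theorem 1.* We have $a\le r(1+\log_2n)$, so $a^{d-1}=o(\sqrt n)$. A scheme with $m\le\sqrt n$ that violates the size condition of Theorem 4 has $D\ge\sqrt n/3\ge a^{d-1}$ for large $n$. Therefore the bounds of Theorem 4 apply to $D^*(\ell)$. This gives the lower bounds in parts 1 and 2. In part 3 we have $a\le rq$, so $\log a\le1+\log_2r$, and the lower bound is $\Omega_d(ar^{d-2})$.

For the upper bound in part 1, the Gilbert-Varshamov bound gives a $t\times n$ matrix $G$ with $t=O(a)$ in which every $r$ columns are independent. Apply (1) with $J=1$ and $\psi_1(\mathbf k)=\mathbf kG$, which is the mask of [1]. The upper bounds in parts 2 and 3 are Theorem 2 and Theorem 5 in the Appendix. All three schemes have $m\le\sqrt n$ for large $n$.

Finally, the bounds in part 2 match when $\ell\le1$, since the term $32\ell$ is then bounded. They also match when $r\ge4\log a$, since then $r-\log a-32\ell\ge r/12$. ∎

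**Remark 2.** Our user evaluates $f$ once, at the negated mask, whereas the user of [1] only combines the downloaded symbols linearly. The gain from leakage does not depend on this difference. If the query and the decoder must be independent of $f$, then Theorem 1 holds with the exponents $d-1$ and $d-2$ increased by one. For the upper bounds, omit the subtracted term from the provider's polynomials. For the lower bounds, fix a view. The answer then determines $f$ on the support $A$ of the conditional law of $X$, so $D\ge h_A(d)$, and this replaces Lemma 6. In particular, the scheme of [1] is order-optimal in this class at zero leakage.

## VI. Conclusion

We determined the order of the download in subset-private polynomial computation with short keys, for zero leakage and for small fixed leakage. Over a fixed field and for $d\ge3$, the two differ by an unbounded factor, and the smaller one cannot be reached by a linear mask.

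Over the binary field, our upper bound grows polynomially in $1/\ell$ as $\ell\to0$, while our lower bound does not grow. The transition to perfect privacy therefore remains open. So do the cases of keys much longer than $n/D$ and of several rounds of interaction.

## Appendix: Vanishing leakage over larger fields

When the field is large enough, the flats can be taken from a polynomial family, as in a rational normal scroll [10]. This gives $q$ flats for the download of $O_d(J)$ of them.

**Theorem 5.** Let $d\ge2$, $2\le r\le n$, and $J=\lceil\log(n/r)\rceil+2\le q$. There is a scheme with $m=2r+7$ and $D\le dJ(2r+7)^{d-1}$ in which every view has leakage less than $J/q$.

*Proof.* Let $t=2r+6$, and let $G(\alpha)=\sum_{j=0}^{J-1}\alpha^jG_j$ with independent uniform matrices $G_j\in\mathbb F_q^{t\times n}$. Put $\delta_{\mathcal R}(\alpha)=r-\operatorname{rank}G(\alpha)_{\mathcal R}$.

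If $\sum_{\alpha\in\mathbb F_q}\delta_{\mathcal R}(\alpha)\ge J$, then the sum over some $J$ field elements is already at least $J$. The values of $G$ at $J$ distinct elements are independent and uniform. By Lemma 1 and Markov's inequality, the probability that this occurs for some $\mathcal R$ is at most
$$\binom nr\,q^J\,q^{2J-tJ/2}=\binom nrq^{-rJ}<1.$$
Fix a matrix polynomial $G$ for which it does not occur.

The key is a uniform pair $(\alpha,\mathbf k)\in\mathbb F_q\times\mathbb F_q^t$, and the mask is $E=\mathbf kG(\alpha)$. For every $\mathcal R$ we have $H(E_{\mathcal R})\ge H(E_{\mathcal R}\mid\alpha)>r-J/q$.

The provider returns the coefficients of
$$f(\tilde{\mathbf x}-\mathbf uG(\beta))-f(-\mathbf uG(\beta)).$$
This polynomial has degree at most $d-1$ in $\mathbf u$ and at most $(d-1)(J-1)$ in $\beta$, so it has at most $dJ(t+1)^{d-1}$ coefficients. The user evaluates it at $(\beta,\mathbf u)=(\alpha,\mathbf k)$ and adds $f(-E)$ to obtain $f(\mathbf x)$. ∎
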